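# The Cost of Learning the Weight in the Weighted $L_2^2$ Test

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many observations the knowledge of a good weight function is worth. Suppose that some weight makes the weighted $L_2^2$ test of Deng, Ding, Diao and Tarokh powerful at sample size $n$. We show that an analyst who is not told the weight can detect the difference from order $n^{3/2}$ observations, and that no test can guarantee this with a smaller order. If the logarithm of the weight is $s$-Hölder on the scale of the bandwidth, with $0<s\le1$, the answer in dimension $d$ is $n^{(3d-6s)/(2d-3s)}$ for $s\le d/6$ and $n^{4/3}$ for $s\ge d/6$. The upper and lower bounds match up to constants. The benchmark is the actual finite-sample power of the weighted test, and no condition is imposed on the two distributions.

## I. Introduction

Two samples may come from distributions that agree on most of the data domain and differ in only a few places. Let $F$ and $G$ be distributions on $\mathbb R^d$, and consider testing $\mathcal H_0:F=G$. The kernel tests of [1], [2] estimate $\int(f-g)^2$, where $f,g$ are the densities, and so treat all places alike. Deng, Ding, Diao and Tarokh [3] use $\int(f-g)^2w$ instead. They call the weighting *passive* if $w$ comes from prior knowledge and *active* if it is chosen from data. For a fixed pair $(F,G)$ and a compact parametric family, they show that the active choice approaches the best one. This suggests a quantitative question:

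*If a passive analyst holding the best weight needs $n$ observations, how many does an active analyst need?*

It is not evident that the answer is finite, since a weight can encode features of $f-g$ that are too fine for the sample to reveal. We prove that the answer has order $n^\gamma$, with the following exponents.

| Weights available to the passive analyst | $\gamma$ |
|---|---|
| all bounded continuous positive weights | $3/2$ |
| $\log w$ is $s$-Hölder at the bandwidth scale, $s\le d/6$ | $(3d-6s)/(2d-3s)$ |
| the same, $d/6\le s\le 1$ | $4/3$ |

For instance, weights with a Lipschitz logarithm cost $n^{4/3}$ in dimensions one to six, and strictly more from dimension seven on.

Several previous works choose a test statistic from data. Weights for discrete distributions are optimized in [4]. Kernels are selected from a finite-dimensional family in [5] and aggregated over a finite collection in [6]. The guarantees in [5], [6] depend on the number of parameters or candidates, and give no uniform bound for the classes above. The closest formulation to ours is competitive closeness testing [7], where a test for discrete distributions competes with an oracle that is invariant under relabeling. That work proves an upper bound $n^{3/2}$ and a lower bound $n^{7/6}$, up to logarithms. Its oracle cannot use locations, which are precisely what a weight supplies. We are not aware of earlier bounds for the present problem.

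Our proofs borrow several ideas. The pre-screening step combines the closeness tester of [8] with the multiscale reduction of [9]. The final statistic is a regularized Hotelling statistic [10], [11], computed across independent subsamples as in [12]. The lower bound hides light atoms among heavy ones [8], [13] and uses a sparse mixture [14]. What is new is the reduction of all weights to one learned feature map of controlled effective dimension, together with alternatives showing that this reduction is optimal.

Section II states the main theorem. Section III constructs the test, and Section IV gives the least favorable examples. Proofs are in the Appendix.

## II. Passive and Active Sample Sizes

*Notation:* We observe independent $X_i\sim F$ and $Y_i\sim G$. Writing $[x]$ for the unit mass at $x$, put
$$R=\tfrac12(F+G),\quad \Delta=\tfrac12(F-G),\quad R_i=\tfrac12([X_i]+[Y_i]),\quad \Delta_i=\tfrac12([X_i]-[Y_i]).$$
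We fix a kernel $K$, an error probability $\alpha\in(0,1/2)$, and numbers $s\in[0,1]$ and $L>0$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K,d,\alpha,s,L$. In lower bounds they may also depend on the critical value $z$ below.

### A. The Passive Benchmark

*Assumption 1:* $K$ is nonnegative and symmetric, $K(0)>0$, and $K$ has $\ell=\lfloor d/2\rfloor+2$ continuous derivatives. It and these derivatives are bounded by $Ce^{-c\|x\|^2}$.

This covers the Gaussian kernel and smooth compactly supported kernels. For a bandwidth $h$, let $k(x,y)=K((x-y)/h)/\sup K$, and define from $n\ge2$ pairs
$$U(w)=\sum_{i\ne j}\iint k(x,y)w(y)\,\Delta_i(dx)\Delta_j(dy),$$
$$V(w)=\sum_{i\ne j}\iint k(x,y)w(y)^2\,R_i(dx)R_j(dy).$$
Let $T_n(w)=U(w)/\sqrt{V(w)}$, with $0/0=0$. The statistic in [3, Eq. (4)] is $T_n(w)$ multiplied by $\{2(1-1/n)\sup K/\int K^2\}^{1/2}$.

The passive test rejects when $T_n(w)>z$. Under $\mathcal H_0$, conditioning on the unordered pairs $\{X_i,Y_i\}$ leaves independent signs on the $\Delta_i$, and gives $ET_n(w)^2\le2$. Hence the test has level $\alpha$ whenever $z\ge\sqrt{2/\alpha}$.

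Let $\mathcal W_0$ be the class of all bounded continuous positive weights. For $s>0$, let $\mathcal W_s$ consist of those $w\in\mathcal W_0$ with
$$|\log w(x)-\log w(y)|\le L(\|x-y\|/h)^s\qquad\text{for all }x,y.$$
The alternatives that a passive analyst can detect are
$$\mathcal A_s(n)=\{(F,G):P(T_n(w)>z)\ge1-\alpha\text{ for some }w\in\mathcal W_s\}.$$

### B. The Exact Exponent

Let $m_s(n)$ be the smallest number of pairs from which some test, possibly randomized, has level $\alpha$ for every $F=G$ and power at least $1-\alpha$ throughout $\mathcal A_s(n)$.

**Theorem 1:** Under Assumption 1, there is a constant $z_0\ge\sqrt{2/\alpha}$ such that, for every fixed $z\ge z_0$ and all large $n$,
$$m_s(n)\asymp n^\gamma,\qquad \gamma=\frac{3-2\kappa}{2-\kappa},\qquad \kappa=\min\Big\{\frac{3s}{d},\frac12\Big\}.$$

Theorem 1 is the combination of Theorems 2 and 3 below.

*Remark 1:* Both analysts are given $h$, which may depend on $n$ in any way. The problem is invariant under rescaling of the data, so we take $h=1$ from now on.

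*Remark 2:* The theorem describes the worst case over $(F,G)$. Particular pairs, or parametric families of weights, may cost much less.

## III. Learning the Weights

Partition $\mathbb R^d$ into a grid of cubes $Q_a$, $a\in\mathbb Z^d$, of diameter at most one. Take them small enough that $k\gtrsim1$ on each $Q_a\times Q_a$. Let $\pi_a=e^{-c_0\|a\|^2}$, with $c_0$ so small that $k$ and its derivatives up to order $\ell$ are $O(\pi_{a-b}^2)$ on $Q_b\times Q_a$. Put
$$p=\frac1{1-\kappa}\in[1,2],\qquad\text{so that}\qquad\gamma=\frac{2+p}{1+p}.$$

### A. How much can a weight see that the data cannot?

We do not try to estimate the best weight. Instead, in each cube we bound the difference that any admissible weight could exploit.

Let $s>0$ and $t=\kappa d/3=\min\{s,d/6\}$. Let $\mathcal F$ be the class of functions with $|\phi|\le1$ and $|\phi(x)-\phi(y)|\le\|x-y\|^t$.

**Lemma 1:** Let $(Z,I)$ take values in $Q_a\times\{\pm1\}$, and put $\eta=\sup_{\phi\in\mathcal F}E[I\phi(Z)]$. From $N\ge0$ independent copies one can compute $\tau\in[(1+N)^{-\kappa},1]$ such that $E[\eta^2/\tau]\lesssim1$. If $I$ is a fair sign independent of $Z$, then also $E\tau^2\lesssim(1+N)^{-2\kappa}$.

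To pre-screen, take a Poisson$(m)$ number of pairs. From each pair keep either $(X_i,+1)$ or $(Y_i,-1)$, according to a fair coin. Let $N_a$ be the number of retained points in $Q_a$, and let $\tau_a$ be their statistic from Lemma 1. Define
$$\Lambda_a=\sum_b\pi_{a-b}(1+N_b),\qquad \omega_a=\Lambda_a^{-2}\sum_b\pi_{a-b}^2(1+N_b)^2\tau_b. \tag{1}$$
Then $\Lambda_a^{-2}\le\omega_a\le1$. For $s=0$, we skip this step and set $\omega_a=1$.

### B. The test

Let $\mathbb H=\bigoplus_aH^\ell(Q_a)$ be the direct sum of the Sobolev spaces of order $\ell$. Define $\Phi:\mathbb R^d\to\mathbb H$ by
$$\Phi_a(x)=c_1\sqrt{\omega_a}\;k(x,\cdot)|_{Q_a},$$
where the constant $c_1$ ensures $\|\Phi\|\le1$. Put $\xi_i=\int\Phi\,d\Delta_i$.

Take three fresh batches of $m$ pairs. Let $\hat\Gamma$ be the average of $\xi_i\otimes\xi_i$ over the first. Let $\hat\theta_1,\hat\theta_2$ be the averages of $\xi_i$ over the other two. Reject $\mathcal H_0$ if
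$$\operatorname{tr}\hat\Gamma^p>Am^{1-p}\qquad\text{or}\qquad \big\langle\hat\theta_1,(\hat\Gamma+n^{-1}\mathrm{Id})^{-1}\hat\theta_2\big\rangle>\frac1{6An}. \tag{2}$$
If pre-screening calls for more than $2m$ pairs, accept instead. The test thus uses at most $5m$ pairs.

**Theorem 2:** Under Assumption 1, there are constants $z_0,A,C$ with the following property. For $z\ge z_0$, $n\ge2$ and $m\ge Cn^\gamma$, the test (2) has level $\alpha$ and has power at least $1-\alpha$ throughout $\mathcal A_s(n)$.

## IV. Least Favorable Examples

We describe the examples by a random measure $\nu$ on $\mathbb R^d\times\{\pm1\}$. It is supported on $N$ widely separated translates of $Q_0$, called blocks. Each block has sites $x_0,\dots,x_B$ at mutual distances $\gtrsim(B+1)^{-1/d}$.

- The site $x_0$ has mass $\lambda\ge1$.
- Each other site is independently *heavy*, with mass $1$, with probability $\lambda^{-1/2}$. Otherwise it is *light*, with mass $\lambda^{-1/2}$.
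- In a *balanced* block, the label has mean zero at every site.
- In a *perturbed* block, draw independent fair signs $\zeta_0,\dots,\zeta_B$. The label has mean $\zeta_0\lambda^{-1/2}$ at $x_0$, mean $\zeta_j$ at a light site $x_j$, and mean zero at heavy sites.

Under the null prior, all blocks are balanced. Under the alternative prior, each is perturbed independently with probability $\epsilon N^{-1/2}$, for a small constant $\epsilon$. We use
$$\begin{aligned}&N=\lceil\lambda^{2-2\kappa}\rceil,\quad B=\lceil\lambda^{3/2}\rceil,\quad\lambda\to\infty&&\text{if }s\le d/6,\\&\lambda=1,\quad B=0,\quad N\to\infty&&\text{if }s>d/6.\end{aligned}\tag{3}$$

To obtain two distributions, let $x\mapsto x'$ translate all blocks to a distant location, and draw $(x,I)$ from $\nu$ normalized to mass one. Then $F$ is the law of the point equal to $x$ if $I=1$ and to $x'$ otherwise. The law $G$ uses the opposite rule. Under the null prior, $F=G$.

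The signs at the light sites are essentially invisible to the active analyst. The passive analyst uses a weight proportional to $1+\vartheta\zeta_0\zeta_j$ there. This multiplies the faint difference at $x_0$ by a large quantity of the right sign. The Hölder condition limits $\vartheta$ to order $B^{-s/d}$, which is how $s/d$ enters the exponent.

**Theorem 3:** Under Assumption 1, for every fixed $z>0$ and all large $n$, we have $m_s(n)\gtrsim n^\gamma$. This remains true if only distributions with infinitely differentiable, compactly supported densities are allowed.

In particular, the bound applies to every rule for choosing $w$ from data, with or without data splitting.

## V. Appendix

We first collect some notation and elementary bounds. Let
$$r(y)=\int k(x,y)R(dx),\quad\delta(y)=\int k(x,y)\Delta(dx),\quad\rho_a=\sum_b\pi_{a-b}R(Q_b).$$
For a weight $w$, let $w_a=\sup_{Q_a}w$ and
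$$u(x)=\int k(x,y)w(y)\Delta(dy),\quad\mu=\int u\,d\Delta,\quad\sigma(w)^2=\int w^2r\,dR.$$
On $Q_a$ we have $R(Q_a)\lesssim r\lesssim\rho_a$. Summing over cubes, and then using the Cauchy–Schwarz inequality, gives
$$\sup_x\int\frac{k(x,y)}{r(y)}R(dy)\lesssim1,\qquad\|u\|_\infty\lesssim\sigma(w). \tag{4}$$
If $s>0$ and $w\in\mathcal W_s$, then $w\asymp w_a$ on $Q_a$ and $w_a\lesssim e^{C\|a-b\|}w_b$. Young's convolution inequality therefore gives
$$\sigma(w)^2\asymp\sum_aw_a^2R(Q_a)^2\asymp\sum_aw_a^2\rho_a^2. \tag{5}$$
Finally, $EV(w)=n(n-1)\sigma(w)^2$, and Hoeffding's decomposition reads
$$U(w)=n(n-1)\mu+(n-1)\sum_i\int(u+w\delta)\,d(\Delta_i-\Delta)+U',\qquad E(U')^2\le2n^2\sigma(w)^2. \tag{6}$$

### Proof of Lemma 1

We use [8, Theorem 1]. Two distributions on $J$ symbols can be tested for equality against $\ell_1$ distance at least $D$, with errors at most $1/3$, from $O(\max\{J^{2/3}D^{-4/3},J^{1/2}D^{-2}\})$ observations. This number is $O(J^{2/3}D^{-2})$.

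We first show that the null case can be distinguished from $\eta\ge\varepsilon$ using $O(\varepsilon^{-2/\kappa})$ observations, for $0<\varepsilon\le1$. Let $D_j=\sum_Q|E[I1_Q(Z)]|$, summed over the $2^{jd}$ dyadic subcubes of level $j$. Then $2D_j$ is the $\ell_1$ distance between the laws of (subcube, $I$) and (subcube, $-I$).

Let $J$ be the least integer with $2^{-Jt}\le\varepsilon/2$. Telescoping the values of $\phi$ at the centers of subcubes gives
$$\eta\le2^{-Jt}+\sum_{j=0}^J2^{-jt}D_j.$$
If $\eta\ge\varepsilon$, then $\sum_{i=0}^J2^{it}D_{J-i}\ge1$. Hence $D_{J-i}\ge(1-2^{-t/2})2^{-3it/2}$ for some $i$. Test each level at this distance, using majority votes to reduce its error to $2^{-i}/6$. Since $3t\le d/2$, the total cost is of order at most
$$\sum_{i=0}^J(i+1)2^{2(J-i)d/3}2^{3it}\lesssim2^{2Jd/3}\lesssim\varepsilon^{-2/\kappa}.$$

Now let $\tau_*=(1+N)^{-\kappa}$. For each $i\ge1$ with $2^i\tau_*\le1$, consider the test with $\varepsilon^2=2^i\tau_*$. One run costs $O((1+N)4^{-i})$ observations, because $\kappa\le1/2$. A majority vote over disjoint batches has error at most $Ce^{-c4^i}$. If no batch fits, we accept, and the bound still holds for suitable $C$.

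Let $\tau=2^i\tau_*$ for the largest rejecting $i$, and let $\tau=\tau_*$ if none rejects. In the null case,
$$E\tau^2\le\tau_*^2\Big(1+C\sum_i4^ie^{-c4^i}\Big)\lesssim\tau_*^2.$$
In general, either $\eta^2<2\tau_*$, or $2^i\tau_*\le\eta^2<2^{i+1}\tau_*$ for some $i\ge1$. In the first case $\eta^2/\tau\le2$. In the second, $E[\eta^2/\tau]\le2+C2^{i+1}e^{-c4^i}\lesssim1$. ∎

### Proof of Theorem 2

We need four more lemmas. The first turns power into moment bounds. This requires modifying the weight, because the moments of $U(w)$ and $V(w)$ may be dominated by rare events.

Put $\bar r=r$ if $s=0$. If $s>0$, put $\bar r=\rho_a$ on $Q_a$.

**Lemma 2:** There is a constant $z_0$ with the following property. If $z\ge z_0$, $(F,G)\in\mathcal A_s(n)$, and $\delta^2\le\bar r/n$ everywhere, then some $\tilde w\in\mathcal W_s$, with its associated $u$ and $\mu$, satisfies
$$\mu>0,\qquad\sigma(\tilde w)\lesssim n\mu,\qquad E\Big(\int u\,d\Delta_1\Big)^2\lesssim n\mu^2.$$

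*Proof:* Write $1-\alpha=1/2+5\epsilon$, and let $w$ attain this power. Multiplying $w$ by a constant, we may assume
$$P(0<V(w)<1)\le\epsilon\le P(V(w)\le1).$$

*Step 1: truncation.* Let $w_*=\min\{w,(1+nr)^{-1/2}\}$. Each summand of $V(w_*)$ lies in $[0,1]$. Its conditional mean given either of its two pairs is $O(1/n)$, by the definition of $w_*$ and (4). Expanding the variance gives $\operatorname{Var}V(w_*)\lesssim EV(w_*)$. Since $P(V(w_*)\le1)\ge\epsilon$, Chebyshev's inequality yields $n\sigma(w_*)\lesssim1$.

Take $\tilde w=w_*$ if $s=0$, and $\tilde w=\min\{w,1\}$ if $s>0$. Then $\tilde w\in\mathcal W_s$, and we claim that
$$n\sigma(\tilde w)\lesssim1. \tag{7}$$
Only $s>0$ needs an argument. With $x_a=nR(Q_a)$, the bound for $w_*$ gives
$$\sum_ax_a^2\min\{w_a^2,(1+x_a)^{-1}\}\lesssim1.$$
Whenever the minimum is its second entry, this forces $x_a\lesssim1$. Thus $\sum_ax_a^2\min\{w_a^2,1\}\lesssim1$, and (5) proves (7).

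*Step 2: the truncated statistic is still large.* Let $S=\{w>\tilde w\}$ and
$$\hat\delta_j(y)=\sum_{i\ne j}\int k(x,y)\Delta_i(dx),\qquad\hat r_j(y)=\sum_{i\ne j}\int k(x,y)R_i(dx).$$
By the Cauchy–Schwarz inequality,
$$|U(w)-U(\tilde w)|^2\le V(w)\,J,\qquad J=\sum_j\int_S\frac{\hat\delta_j^2}{\hat r_j}\,dR_j.$$
Since $|\hat\delta_j|\le\hat r_j$, we have $E[\hat\delta_j^2/\hat r_j]\le nr$ pointwise. If $s>0$, then $\tilde w=1$ on $S$, so $EJ\le n^2\sigma(\tilde w)^2$.

If $s=0$, we also use $E\hat\delta_j^2\le nr+n^2\delta^2\le2nr$ and $\operatorname{Var}\hat r_j\le E\hat r_j=(n-1)r$. Splitting according to whether $\hat r_j\ge E\hat r_j/2$ gives $E[\hat\delta_j^2/\hat r_j]\le10$. This expectation is therefore $O(nr/(1+nr))$, and again $EJ\lesssim n^2\sigma(\tilde w)^2$.

In both cases $EJ\lesssim1$. Markov's inequality and our normalization of $w$ give, for large $z_0$,
$$P(U(\tilde w)>z_0-C)\ge\tfrac12+3\epsilon.$$

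*Step 3: the mean dominates.* Apply (6) to $\tilde w$. The remainder has bounded second moment by (7). The linear term involving $\tilde w\delta$ has variance at most $n^2\int\tilde w^2\bar r\,dR\lesssim1$, by (5) and (7). Put
$$\bar\mu=n(n-1)\mu,\qquad W=(n-1)\sum_i\int u\,d(\Delta_i-\Delta),\qquad\varsigma^2=\operatorname{Var}W.$$
After enlarging $C$, we obtain $P(\bar\mu+W>z_0-C)\ge1/2+2\epsilon$. We take $z_0>C$.

The summands of $W$ are centered and bounded by a constant, by (4) and (7). The Berry–Esseen theorem thus gives a constant $\varsigma_0\ge1$ such that the normal approximation to $W/\varsigma$ has error at most $\epsilon$ when $\varsigma\ge\varsigma_0$. In that case $\bar\mu\ge\epsilon\varsigma$.

If $\varsigma<\varsigma_0$, then $P(W>\varsigma)\le1/2$ gives $\bar\mu\ge z_0-C-\varsigma_0\ge1$ for large $z_0$. Thus $1+\varsigma\lesssim\bar\mu$ in both cases. The claims follow from (7) and $\varsigma^2=n(n-1)^2\operatorname{Var}\int u\,d\Delta_1$. ∎

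Conditionally on pre-screening, write $\theta=E\xi_i$ and $\Gamma=E\,\xi_i\otimes\xi_i$.

**Lemma 3:** If $z\ge z_0$ and $(F,G)\in\mathcal A_s(n)$, there is $\psi\in\mathbb H$, depending on the pre-screening data, with
$$\langle\psi,\theta\rangle=1,\qquad\langle\psi,\Gamma\psi\rangle\lesssim n,\qquad E\|\psi\|^2\lesssim n^2.$$

*Proof:* For $s>0$, let $\beta_b=\sup_{\phi\in\mathcal F}\int_{Q_b}\phi\,d\Delta\le R(Q_b)$. We first show that
$$\pi_{a-b}^2\beta_b^2\,E[1/\omega_a]\lesssim\rho_a^2\qquad\text{for all }a,b. \tag{8}$$
The $N_b$ are independent Poisson variables with means $mR(Q_b)$, so $E\Lambda_a^2\lesssim(1+m\rho_a)^2$. If $m\rho_a\le1$, then (8) follows from $1/\omega_a\le\Lambda_a^2$ and $\pi_{a-b}\beta_b\le\rho_a$.

Suppose that $m\rho_a>1$ and $R(Q_b)>0$. Keep only the term $b$ in the sum defining $\omega_a$, and apply Lemma 1 given the counts, with $\eta=\beta_b/R(Q_b)$. The left side of (8) is at most a constant times
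$$R(Q_b)^2E\frac{\Lambda_a^2}{(1+N_b)^2}\lesssim R(Q_b)^2\Big\{\pi_{a-b}^2+\frac{(1+m\rho_a)^2}{m^2R(Q_b)^2}\Big\}\lesssim\rho_a^2.$$
Here we separated the term $b$ of $\Lambda_a$ from the independent remainder and used $E(1+N_b)^{-2}\le2(mR(Q_b))^{-2}$. This proves (8).

We now distinguish two cases. Both use the Sobolev embedding $H^\ell(Q_a)\subset C^1(\overline{Q_a})$, whose constant does not depend on $a$.

*Case 1: $\delta^2\le\bar r/n$ everywhere.* Take $\tilde w,u,\mu$ from Lemma 2. Let $v_a\in H^\ell(Q_a)$ represent the functional $\phi\mapsto\int_{Q_a}\phi\tilde w\,d\Delta$, and set $\psi_a=v_a/(c_1\mu\sqrt{\omega_a})$.

If $s=0$, then
$$\|v_a\|^2\lesssim R(Q_a)\int_{Q_a}\tilde w^2dR\lesssim\int_{Q_a}\tilde w^2r\,dR.$$
If $s>0$, the $t$-Hölder norm of $\phi\tilde w$ on $Q_a$ is $O(\tilde w_a\|\phi\|_{H^\ell})$. Hence $\|v_a\|\lesssim\tilde w_a\beta_a$, and we apply (8) and (5). Either way,
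$$E\|\psi\|^2\lesssim\sigma(\tilde w)^2/\mu^2\lesssim n^2.$$
Since $\langle\psi,\Phi(x)\rangle=u(x)/\mu$, Lemma 2 gives the other two claims.

*Case 2: $\delta(y)^2>\bar r(y)/n$ for some $y\in Q_a$.* Let $\psi$ represent evaluation at $y$ in $H^\ell(Q_a)$, divided by $c_1\delta(y)\sqrt{\omega_a}$. Then $\langle\psi,\Phi(x)\rangle=k(x,y)/\delta(y)$. It follows that
$$\langle\psi,\theta\rangle=1,\qquad\langle\psi,\Gamma\psi\rangle\le\frac{r(y)}{\delta(y)^2}\lesssim n,\qquad\|\psi\|^2\lesssim\frac1{\omega_a\delta(y)^2}.$$
If $s=0$, then $|\delta|\le r$ implies $|\delta(y)|>1/n$, which suffices. If $s>0$, then
$$|\delta(y)|\lesssim\sum_b\pi_{a-b}^2\beta_b\lesssim\sup_b\pi_{a-b}\beta_b.$$
So (8) gives $E\|\psi\|^2\lesssim\rho_a^2/\delta(y)^4\le n^2$. ∎

**Lemma 4:** Under $\mathcal H_0$, $E\operatorname{tr}\hat\Gamma^p\lesssim m^{1-p}$.

*Proof:* For $s=0$ we have $p=1$ and $\operatorname{tr}\hat\Gamma\le1$. Let $s>0$. By (1), Lemma 1 and Minkowski's inequality, the conditional $L_2$ norm of $\omega_a$ given the counts is at most
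$$C\Lambda_a^{-2}\sum_b\{\pi_{a-b}(1+N_b)\}^{2-\kappa}\le C\Lambda_a^{-\kappa}.$$
Also $\Lambda_a\ge1$, $E\Lambda_a\ge1+m\rho_a$ and $\operatorname{Var}\Lambda_a\le m\rho_a$. Chebyshev's inequality gives $E\Lambda_a^{-1}\lesssim(1+m\rho_a)^{-1}$. Since $\kappa p=p-1\in[0,1]$, Jensen's inequality yields
$$E\omega_a^p\lesssim(1+m\rho_a)^{1-p}. \tag{9}$$

We have $\xi_i\otimes\xi_i\preceq\int\Phi\otimes\Phi\,dR_i$. For $x\in Q_b$, the Cauchy–Schwarz inequality gives
$$\Phi(x)\otimes\Phi(x)\preceq C\bigoplus_a\pi_{a-b}^{-1}\,\Phi_a(x)\otimes\Phi_a(x).$$
Thus $\hat\Gamma$ is dominated by a positive block diagonal operator whose block $a$ has trace $O(\omega_a\hat\rho_a)$, where
$$m\hat\rho_a=\sum_{i=1}^m\sum_b\pi_{a-b}R_i(Q_b).$$
By monotonicity of eigenvalues, $\operatorname{tr}\hat\Gamma^p\lesssim\sum_a\omega_a^p\hat\rho_a^p$.

The variable $m\hat\rho_a$ is independent of $\omega_a$. It has mean $m\rho_a$ and second moment at most $m\rho_a(1+m\rho_a)$. Hölder's inequality gives $E(m\hat\rho_a)^p\le m\rho_a(1+m\rho_a)^{p-1}$. Combining this with (9) and $\sum_a\rho_a\lesssim1$ proves the lemma. ∎

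**Lemma 5:** Fix $A\ge1$ and $\epsilon>0$, and condition on pre-screening. If $m\ge Cn^\gamma$ with $C=C(A,\epsilon)$ large enough, then the rule (2) has the following properties.

(a) If $\theta=0$, it rejects with probability at most $\epsilon+P(\operatorname{tr}\hat\Gamma^p>Am^{1-p})$.

(b) If some $\psi$ has $\langle\psi,\theta\rangle=1$, $\langle\psi,\Gamma\psi\rangle\le An$ and $\|\psi\|^2\le An^2$, it rejects with probability at least $1-\epsilon$.

*Proof:* Write $\|\Gamma\|_p=(\operatorname{tr}\Gamma^p)^{1/p}$. Suppose first that $\|\Gamma\|_p>2(Am^{1-p})^{1/p}$, which exceeds $m^{-1/2}$. By Hölder's inequality for traces,
$$\|\hat\Gamma\|_p\ge\operatorname{tr}(\Gamma^{p-1}\hat\Gamma)/\|\Gamma\|_p^{p-1}.$$
The right side is an average of $m$ independent variables in $[0,1]$ with mean $\|\Gamma\|_p$. So the first condition in (2) holds with probability at least $1-4m^{-1/2}$. This implies both claims.

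We may therefore assume $\operatorname{tr}\Gamma^p\le4Am^{1-p}$. Put
$$\Sigma=\Gamma+n^{-1}\mathrm{Id},\qquad\hat\Sigma=\hat\Gamma+n^{-1}\mathrm{Id},\qquad\Omega=\Gamma\Sigma^{-1}.$$
Then $\Omega\preceq\mathrm{Id}$, $\operatorname{tr}\Omega\le n$ and $\operatorname{tr}\Omega^2\le n^p\operatorname{tr}\Gamma^p$.

We use the matrix Bernstein inequality [15, Theorem 7.7.1], applied to both signs. Let $H_i$ be independent centered symmetric matrices with $\|H_i\|\le b$ and $\sum EH_i^2\preceq V_0$, and let $v=\|V_0\|$. Then, for $x\ge\sqrt v+b/3$,
$$P\Big(\Big\|\sum H_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V_0}{v}\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
Apply this to finite-rank compressions of $H_i=m^{-1}\Sigma^{-1/2}(\xi_i\otimes\xi_i-\Gamma)\Sigma^{-1/2}$, and pass to the limit. We may take $x=1/2$, $b=n/m$ and $V_0=(n/m)(\Omega+\Pi)$, with $\Pi$ a rank-one projection. It follows that
$$\tfrac12\Sigma\preceq\hat\Sigma\preceq\tfrac32\Sigma$$
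except with probability $8(n+1)e^{-m/(18n)}$. This is at most $\epsilon/2$ for large $C$, since $m/n\ge Cn^{1/3}$.

Condition on such a first batch. The inner product in (2) has mean $D=\langle\theta,\hat\Sigma^{-1}\theta\rangle$. Its variance is at most $2\varsigma D+\varsigma^2$, where
$$\varsigma^2=m^{-2}\operatorname{tr}\big[(\hat\Sigma^{-1/2}\Gamma\hat\Sigma^{-1/2})^2\big]\le4m^{-2}\operatorname{tr}\Omega^2\le16An^pm^{-1-p}\le\frac{16A}{C^2n^2}.$$
In case (a), $D=0$. In case (b), $1\le D\langle\psi,\hat\Sigma\psi\rangle\le3AnD$. Chebyshev's inequality finishes both cases. ∎

To conclude, use Lemmas 3 and 4 and Markov's inequality to choose $A$, independently of $m$ and $n$, with two properties. Under $\mathcal H_0$, the first condition in (2) has probability at most $\alpha/3$. On $\mathcal A_s(n)$, the hypothesis of Lemma 5(b) fails with probability at most $\alpha/3$.

Now apply Lemma 5 with $\epsilon=\alpha/3$. The Poisson sample size exceeds $2m$ with probability at most $1/m\le\alpha/3$. Both error probabilities are therefore at most $\alpha$, which proves Theorem 2. ∎

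### Proof of Theorem 3

Use the construction of Section IV, and put $M=N\lambda$.

*Step 1: the priors are hard to distinguish.* Suppose that we observe a Poisson process with intensity $\nu$. We compare a perturbed block with a balanced one, averaging over signs and site types. In either case the sites are independent. At $x_0$, the Poisson likelihood ratio gives $1+\chi^2=\cosh1$.

At any other site, record the number $j$ of points and their labels in random order. The two laws agree for $j\le1$. For $j\ge2$, each label sequence has balanced probability at least $\lambda^{-1/2}e^{-1}2^{-j}/j!$, which is the contribution of the heavy type. The squared differences of the probabilities sum to at most $(\lambda^{-j/2}/j!)^2$. Hence
$$\chi^2\le e\sum_{j\ge2}\frac{2^j\lambda^{1/2-j}}{j!}\le e^3\lambda^{-3/2}.$$
Since $B\le2\lambda^{3/2}$, the divergence for a whole block is bounded by a constant $C$. For the two priors,
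$$1+\chi^2\le(1+C\epsilon^2/N)^N\le e^{C\epsilon^2}.$$
Fix $\epsilon$ so that the total variation distance is at most $(1-2\alpha)/2$. The two errors of any test between the priors then sum to at least $1/2+\alpha$, which exceeds $2\alpha$.

*Step 2: a passive weight succeeds.* By (6) and the inequalities of Chebyshev and Markov, $P(T_n(w)>z)\ge1-\alpha$ whenever
$$\mu>0\qquad\text{and}\qquad n>C\Big\{\frac{\sigma(w)}\mu+\frac1{\mu^2}\int(u+w\delta)^2dR\Big\}. \tag{10}$$
For the moment, treat $k$ as zero between different blocks and allow $w=0$ on balanced blocks. Each translated block receives the same weight as its original.

Let $s\le d/6$. For a perturbed block, let
$$\Delta^\circ=\zeta_0\lambda^{1/2}[x_0]+\lambda^{-1/2}\sum_{j\text{ light}}\zeta_j[x_j]$$
be its signed mass, and put $\delta^\circ(x)=\int k(x,y)\Delta^\circ(dy)$. With prior probability tending to one, the following hold.

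1. Every block has mass between $\lambda$ and $4\lambda$ and has at least $B/2$ light sites. The number of perturbed blocks is within a factor two of $\epsilon\sqrt N$.
2. At every site $x$ of every perturbed block, $|\sum_{j\text{ light}}\zeta_jk(x,x_j)|\le\lambda^{0.9}$.
3. The sum of $|\int\delta^\circ d\Delta^\circ|$ over the perturbed blocks is at most $\sqrt N\lambda^{1.1}$.

The first two follow from the Chernoff and Hoeffding bounds, since $NB$ is polynomial in $\lambda$. The third follows from Markov's inequality. Indeed, $E|\sum_{i,j}\zeta_i\zeta_jc_ic_jk(x_i,x_j)|\le3\sum_jc_j^2$, and here $\sum_jc_j^2\le3\lambda$.

In perturbed blocks, set $w(x_j)=1+\vartheta\zeta_0\zeta_j$ at light sites and $w=1$ at the others, where $\vartheta=c\lambda^{-\kappa/2}\asymp B^{-s/d}$. For small $c$, these values lie in $[1/2,3/2]$ and, if $s>0$, satisfy the Hölder condition within each block.

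By property 2, $\zeta_0\delta^\circ\asymp\lambda^{1/2}$ at all sites of the block. Moreover,
$$\int w\delta^\circ d\Delta^\circ=\int\delta^\circ d\Delta^\circ+\vartheta\lambda^{-1/2}\sum_{j\text{ light}}\zeta_0\delta^\circ(x_j).$$
The last term has order $\lambda^{(3-\kappa)/2}\ge\lambda^{5/4}$. By property 3, it dominates after summation over blocks. At every site $x$ we also have
$$\Big|\int k(x,y)w(y)\Delta^\circ(dy)\Big|+|w(x)\delta^\circ(x)|\lesssim\lambda^{1-\kappa/2}.$$
The total mass of $\nu$ has order $M$. After normalization,
$$\mu\gtrsim\frac{\sqrt N\lambda^{(3-\kappa)/2}}{M^2},\quad\sigma(w)^2\lesssim\frac{\sqrt N\lambda^2}{M^2},\quad\int(u+w\delta)^2dR\lesssim\frac{\sqrt N\lambda^{3-\kappa}}{M^3}. \tag{11}$$

If $s>d/6$, each block is a single site. Taking $w=1$ on the perturbed blocks gives (11) directly, with $\lambda=1$, whenever their number has order $\sqrt N$.

In both cases, (10) holds as soon as
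$$n\ge CM\big(N^{-1/4}\lambda^{-(1-\kappa)/2}+N^{-1/2}\big).$$
By (3), we can satisfy this with $\lambda\asymp n^{1/(2-\kappa)}$ when $s\le d/6$, and with $N\asymp n^{4/3}$ when $s>d/6$. Either choice gives $M\asymp n^\gamma$.

*Step 3: admissible weights and smooth densities.* For fixed $n$ there are finitely many configurations of $\nu$, and the inequalities (10) are strict. They therefore survive three successive changes, chosen uniformly over the configurations.

First, replace the zero weights by a small positive number. Second, place the blocks at large finite distances, so that the kernel between them is negligible and the Hölder condition holds between all sites. Extend $w$ to a member of $\mathcal W_s$. For $s>0$, this is done by McShane's extension of $\log w$ in the metric $\|x-y\|^s$, followed by truncation. Third, convolve $F$ and $G$ with the same sufficiently narrow smooth compactly supported density.

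The resulting pair belongs to $\mathcal A_s(n)$ with probability tending to one under the alternative prior. Under the null prior we still have $F=G$.

*Step 4: reduction.* The mass of $\nu$ is always at least $M$, so the Poisson process has at least $M/2$ points with probability tending to one. Each labeled point can be turned into one observation from $F$, or one from $G$, without knowing $\nu$.

If $m_s(n)\le M/4$, we would thus obtain a test between the priors whose errors sum to at most $2\alpha+o(1)$. This contradicts Step 1. Hence $m_s(n)>M/4\gtrsim n^\gamma$. ∎
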